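\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.16in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\DD}{\boldsymbol{\Delta}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tf}{\tilde f}

\title{Transferability of Spectral Graph Filters and ConvNets\\ by Factoring the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the transferability inequality of Levie, Huang, Bucci, Bronstein and Kutyniok, which bounds the error of moving a spectral filter from a ``continuous'' space to a graph. We derive its five bounds, with the original constants, from one identity: on each Fourier mode, the error of the filter is a second graph filter applied to the error of the Laplacian. No signal is expanded in graph eigenvectors. We also give short proofs of the two accompanying theorems, on convolutional networks (ConvNets) and on randomly sampled graphs, the latter without its spectral decay assumption. One term of the inequality and the statement on ConvNets are incorrect as printed. We give counterexamples and prove the corrected statements.
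\end{abstract}

\section{Introduction}

A spectral graph ConvNet stores its filters as scalar functions $g$, and applies them on a graph with Laplacian $\DD$ as the matrices $g(\DD)$. A network trained on one graph can therefore be run on any other, and one would like the results to agree when the two graphs describe the same object. Levie, Huang, Bucci, Bronstein and Kutyniok \cite{LHBBK} made this precise by comparing each graph with an underlying space. Their main theorem, the \textbf{transferability inequality}, says that a graph which approximates the Laplacian of the space also approximates all of its Lipschitz filters. Our aim is a simpler proof of that theorem and of the results built on it.

\subsection{Known proofs of transferability}

The proof in \cite[Appendix B.1]{LHBBK} splits a sampled Fourier mode along the eigenspaces of $\DD$. It writes the error of the Laplacian and the error of the filter as two sums of squares, and compares the sums term by term. This is the simplest earlier proof of all the bounds that we know.

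Other arguments address the worst-case bound. Kittaneh \cite{Kit} proved that $\norm{g(A)X-Xg(B)}_{\rm HS}\leq D\norm{AX-XB}_{\rm HS}$ for normal $A,B$ and $D$-Lipschitz $g$, and Koke \cite[Section 4]{Koke} used this Hilbert--Schmidt estimate for graph networks. Passing from it to operator norms counts eigenvalues with multiplicity, whereas \cite{LHBBK} counts distinct eigenvalues. For self-adjoint operators, Aleksandrov and Peller \cite[Section 11]{AP} obtained an operator norm bound that is logarithmic in the number of eigenvalues. It is stronger for large bands, and much harder to prove. Related results assume smoother filters \cite{MLK}, or use the convergence of graph eigenvectors \cite{MFCN}.

\subsection{Our contribution}

\paragraph{The transferability inequality.}
We replace the two expansions and their comparison by the factor theorem
\[
g(\DD)-g(\lambda)I=h(\DD)(\DD-\lambda I),\qquad h(x)=\frac{g(x)-g(\lambda)}{x-\lambda}.
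\]
Applied to a sampled Fourier mode, this is already an exact formula for the error of the filter, and Theorem \ref{thm:main} follows by taking norms. The original proof takes about a page, so the saving in length is modest. The structural gain is that orthogonality on the graph is needed only to evaluate $\norm{h(\DD)}$. The same proof thus works in any norm on graph signals (Remark \ref{rem:norm}).

\paragraph{Transferability of ConvNets.}
Theorem \ref{thm:net} is proved by one induction, in which the error is measured relative to the bound on the signal. No recurrence for the error has to be solved, and there are no cases according to the size of the weights.

\paragraph{Transferability of randomly sampled graphs.}
Here we factor the error of the Laplacian itself. Theorem \ref{thm:rand} then follows from the Cauchy--Schwarz inequality and the law of large numbers. This replaces the six lemmas of \cite[Appendices B.3 and B.4]{LHBBK}, and removes the assumption that the activation function preserves spectral decay.

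\paragraph{Sources of the ideas.}
The framework, the statements, and the passage from single modes to general signals are due to \cite{LHBBK}. Writing a difference of matrix functions through divided differences is classical. It underlies double operator integrals \cite{BS}, and the form used here is the one-step case of an error formula for Krylov methods \cite{EE,AEEG}. We claim only its use in this proof. Propagating errors layer by layer is standard \cite{LHBBK,MLK,Koke}. Expanding a sampled kernel in sampled eigenfunctions appears in \cite{KG}, and uniform laws of large numbers were applied to graph Laplacians in \cite{LBB}.

\medskip
Appendix \ref{app:proofs} contains the proofs, which use none of the cited results. Appendix \ref{app:ex} shows that our changes to the ConvNet theorem are necessary.

\section{Theoretical framework}

Let $\cM$ be a measure space. Its \textbf{Laplacian} $\cL$ is a normal operator in $L^2(\cM)$ with \textbf{discrete spectrum}: there is an orthonormal basis of eigenvectors, and each bounded set contains finitely many eigenvalues, counted with multiplicity. The \textbf{Paley-Wiener space} $PW(\lambda)$ is spanned by the eigenvectors whose eigenvalues have modulus at most $\lambda$, and $P(\lambda)$ is the orthogonal projection upon it. We consider only bands $\lambda$ with $PW(\lambda)\neq\{0\}$.

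The signals on a finite graph $G$ form an inner product space $L^2(G)$, and the \textbf{graph Laplacian} $\DD$ is a normal operator in it, with spectrum $\Lambda(\DD)$. A \textbf{filter} is a complex-valued function $g$ whose domain contains the spectra under consideration. The operators $g(\cL)$ and $g(\DD)$ multiply an eigenvector with eigenvalue $x$ by $g(x)$. Sums and products of filters thus correspond to sums and products of operators, and
\begin{equation}\label{eq:norm}
\norm{g(\DD)}=\max_{\kappa\in\Lambda(\DD)}\abs{g(\kappa)}.
\end{equation}

\section{The transferability inequality}

\subsection{The setting}

Fix a band $\lambda$, and let $\lambda_1,\ldots,\lambda_M$ be the \emph{distinct} eigenvalues of $\cL$ in it. \textbf{Sampling} and \textbf{interpolation} are arbitrary linear maps
\[
S:PW(\lambda)\to L^2(G),\qquad R:L^2(G)\to PW(\lambda).
\]
In this section, operators on continuous signals are restricted to $PW(\lambda)$.

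\begin{definition}
The \textbf{error of the Laplacian} and the \textbf{error of the filter} $g$ are
\[
E=\DD S-S\cL,\qquad E_g=g(\DD)S-Sg(\cL).
\]
The \textbf{consistency error} is $I-RS$.
\end{definition}

As in \cite{LHBBK}, put
\[
\norm{g}_{\cL,M}=\max_{m\leq M}\abs{g(\lambda_m)},\qquad
{\rm V}_g(\lambda_m)=\max_{\kappa\in\Lambda(\DD)}\abs{\frac{g(\kappa)-g(\lambda_m)}{\kappa-\lambda_m}}.
\]
We read the quotient as $0$ when $\kappa=\lambda_m$. Any other convention only weakens the bounds.

\subsection{The theorem}

\begin{theorem}[{cf.\ \cite[Section 3.3]{LHBBK}}]\label{thm:main}
Let $g$ have Lipschitz constant $D$, and let $\norm{R}\leq C$. Write $q\in PW(\lambda)$ as $q=\sum_{m=1}^Mc_m\phi_m$, with $\cL\phi_m=\lambda_m\phi_m$ and $\norm{\phi_m}=1$. Then the following hold.
\begin{enumerate}
\item One Fourier mode, in $G$:
\[\norm{E_g\phi_m}\leq {\rm V}_g(\lambda_m)\norm{E\phi_m}.\]
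\item One signal, in $G$:
\[\norm{E_gq}\leq\sum_{m=1}^M{\rm V}_g(\lambda_m)\abs{c_m}\norm{E\phi_m}.\]
\item Worst case, in $G$:
\[\norm{E_g}\leq D\sqrt M\norm{E}.\]
\item One signal, in $\cM$:
\[\norm{g(\cL)q-Rg(\DD)Sq}\leq C\sum_{m=1}^M{\rm V}_g(\lambda_m)\abs{c_m}\norm{E\phi_m}+\norm{(I-RS)g(\cL)q}.\]
\item Worst case, in $\cM$:
\[\norm{g(\cL)-Rg(\DD)S}\leq CD\sqrt M\norm{E}+\norm{g}_{\cL,M}\norm{I-RS}.\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. To compare two graphs that discretize $\cM$, one adds their bounds in part 4 or 5.

Parts 1, 2, 3 and 5 are exactly those of \cite{LHBBK}. In part 4, the last term is printed there as $\norm{g}_{\cL,M}\norm{q-RSq}$, while the triangle inequality invoked in the proof gives the term above. The printed form follows from ours when $q$ is a Fourier mode. For general $q$ it is false, even if $R=S^*$.

\begin{example}
Take $\cL={\rm diag}(0,1,2)$, $\DD={\rm diag}(0,1)$, $S(x,y,z)=(x+z,y-z)$, $R=S^*$, $g(x)=x$ and $q=(1,1,0)$. Both Fourier components of $q$ lie in the kernel of $E$, and $RSq=q$, so the printed bound is $0$. However, $g(\cL)q-Rg(\DD)Sq=(0,0,1)$.
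\end{example}

\begin{remark}\label{rem:norm}
Let $h_m(x)=(g(x)-g(\lambda_m))/(x-\lambda_m)$. Replace ${\rm V}_g(\lambda_m)$ by $\norm{h_m(\DD)}$, and $D$ by the largest of these norms. Then the theorem and its proof hold for every norm on graph signals and every diagonalizable $\DD$. For polynomial $g$, with $h_m$ the polynomial quotient, they hold for every matrix $\DD$. Directed graphs thus need no special inner product, and the maximum norm gives bounds at each node.
\end{remark}

\section{Transferability of spectral graph ConvNets}

\subsection{The graph network and the continuous network}

Consider bands $\psi_0\leq\cdots\leq\psi_L$, and let $M$ now be the number of distinct eigenvalues in the band $\psi_L$. A \textbf{discretization} consists of graphs $G^0,\ldots,G^L$ with Laplacians $\DD_l$ and linear sampling operators $S_l$, pooling maps $Y^l:L^2(G^{l-1})\to L^2(G^l)$, and an interpolation operator $R:L^2(G^L)\to PW(\psi_L)$ with $\norm{R}\leq1$. We write $S_l$ for sampling to $G^l$ in any band.

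The activation function $\rho$ acts pointwise and is \textbf{contractive}, namely $\abs{\rho(y)-\rho(z)}\leq\abs{y-z}$. It is then $1$-Lipschitz in the $L^2$ space of any measure.\footnote{If the inner product on a graph does not come from node weights, contractivity is to be understood in its norm. The proof in \cite{LHBBK} uses it in the same way.} Given $f\in L^2(\cM)$, the two networks start from $f^0_1=P(\psi_0)f$ and $\tf^0_1=S_0f^0_1$. Channel $k'$ of Layer $l$ is
\begin{align}
f^l_{k'}&=P(\psi_l)\,\rho\Big(P(\psi_{l-1})b^l_{k'}+\sum_ka^l_{k'k}\,g^l_{k'k}(\cL)f^{l-1}_k\Big),\label{eq:cont}\\
\tf^l_{k'}&=Y^l\rho\Big(b^l_{k'}+\sum_ka^l_{k'k}\,g^l_{k'k}(\DD_{l-1})\tf^{l-1}_k\Big),\label{eq:disc}
\end{align}
where the biases $b^l_{k'}$ are constant signals.

\begin{definition}
A discretization is \textbf{$\delta$-accurate} if, for $l=1,\ldots,L$,
\begin{align}
\norm{\DD_{l-1}S_{l-1}u-S_{l-1}\cL u}&\leq\delta\norm{u}, &&u\in PW(\psi_{l-1}),\label{eq:H1}\\
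\norm{\rho(S_{l-1}u)-S_{l-1}P(\psi_l)\rho(u)}&\leq\delta\norm{u}, &&u\in PW(\psi_{l-1}),\label{eq:H2}\\
\norm{Y^lS_{l-1}v-S_lv}&\leq\delta\norm{v}, &&v\in PW(\psi_l),\label{eq:H3}\\
\norm{RS_Lv-v}&\leq\delta\norm{v}, &&v\in PW(\psi_L).\label{eq:H4}
\end{align}
\end{definition}

These are the four conditions of \cite[Section 4.2]{LHBBK}. The proof given there also relies on three properties that its statement omits:
\begin{equation}\label{eq:tacit}
\rho(0)=0,\qquad S_{l-1}P(\psi_{l-1})b^l_{k'}=b^l_{k'},\qquad \norm{Y^lx-Y^ly}\leq\norm{x-y}.
\end{equation}
They hold, for instance, for ReLU networks without biases and with max pooling, in the standard dot product. None of the three can simply be dropped (Example \ref{ex:tacit}).

\subsection{The theorem}

\begin{theorem}[{cf.\ \cite[Section 4.2]{LHBBK}}]\label{thm:net}
Suppose that all filters are $D$-Lipschitz and bounded by $1$, that $\sum_k\abs{a^l_{k'k}}\leq A$, and that $\norm{b^l_{k'}}_{L^2(\cM)}\leq B$. Put
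\[
\gamma=D\sqrt M+2,\qquad r_l=A^l\norm{f}+B\sum_{i=0}^{l-1}A^i.
\]
For every $\delta$-accurate discretization satisfying \eqref{eq:tacit} and every output channel $k$,
\begin{equation}\label{eq:net}
\big\|R\tf^L_k-f^L_k\big\|\leq(L\gamma+1)\,r_L\,\delta.
\end{equation}
The interpolated outputs of two such discretizations therefore differ by at most $2(L\gamma+1)r_L\delta$.
\end{theorem}

Inequality \eqref{eq:net} is the one-graph bound reached in \cite[Appendix B.2]{LHBBK}. The two-graph constant is printed there as $L\gamma+2$, without doubling the term $L\gamma$. Example \ref{ex:sharp} shows that, for $M=1$ and all $L$ and $D$, no constant smaller than $2(L\gamma+1)$ is valid.

\section{Transferability of randomly sampled graphs}

Let $\cM$ be a compact space with a Borel probability measure $\mu$. Suppose that $\cL$ \textbf{respects continuity}, namely, that it has an orthonormal eigenbasis of continuous functions $e_m$. Denote their eigenvalues, now listed with multiplicity, by $\nu_m$. Let $w$ be a continuous probability density with minimum $w_{\min}>0$.

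The nodes $x_1,\ldots,x_{N_n}$ of the graph $G_n$ are drawn independently from $w\,d\mu$. Given a band $\overline\lambda_n$, define
\begin{align*}
S_nf&=\big(f(x_k)\big)_k, &
\ip{u}{v}_{L^2(G_n)}&=\frac1{N_n}\sum_k\frac{u_k\overline{v_k}}{w(x_k)},\\
H_n(x,y)&=\sum_{\abs{\nu_m}\leq\overline\lambda_n}\nu_me_m(x)\overline{e_m(y)}, &
[\DD_nv]_k&=\frac1{N_n}\sum_{k'}\frac{H_n(x_k,x_{k'})v_{k'}}{w(x_{k'})}.
\end{align*}
This is the Monte-Carlo normalization in which the estimates of \cite[Appendix B.4]{LHBBK} are carried out. Let $S_n^\lambda$ be the restriction of $S_n$ to $PW(\lambda)$, and let $R_n^\lambda=(S_n^\lambda)^*$.

\begin{theorem}[{cf.\ \cite[Section 5.4]{LHBBK}}]\label{thm:rand}
Let $\rho$ be contractive, with $\rho(cz)=c\rho(z)$ for $c\geq0$. Suppose that $N_n\to\infty$, $\overline\lambda_n\to\infty$, and
\[
T_n:=\sum_{\abs{\nu_m}\leq\overline\lambda_n}\abs{\nu_m}=o\big(N_n^{1/2}\big).
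\]
For each $\delta>0$ there is an almost surely infinite random set $J\subset\mathbb N$, containing each $n$ with probability more than $1-\delta$, along which the following hold in every band $\lambda$.
\begin{enumerate}
\item Reconstruction and boundedness: $\norm{R_n^\lambda S_n^\lambda-I}\to0$ and $\norm{S_n^\lambda}=\norm{R_n^\lambda}\to1$.
\item Convergence of the Laplacians: $\norm{\DD_nS_n^\lambda-S_n^\lambda\cL}\to0$.
\item Asymptotic commutation with $\rho$:
\[
\lim_{\lambda'\to\infty}\ \lim_{J\ni n\to\infty}\ \sup_{0\neq f\in PW(\lambda)}\frac{\norm{\rho(S_nf)-S_nP(\lambda')\rho(f)}}{\norm{f}}=0.
\]
\end{enumerate}
\end{theorem}

If $\cL$ is self-adjoint then so is $\DD_n$, and by Theorem \ref{thm:main} the error of each Lipschitz filter tends to zero along $J$.

\section{Conclusion}

On a Fourier mode, the error of a spectral filter is the error of the Laplacian passed through another filter. The transferability inequality records the norm of that second filter. One induction carries the inequality to ConvNets, and a similar factorization shows that its right-hand side is small for random graphs.

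\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Define $h_m$ by $g(x)-g(\lambda_m)=h_m(x)(x-\lambda_m)$ and $h_m(\lambda_m)=0$. By \eqref{eq:norm}, $\norm{h_m(\DD)}={\rm V}_g(\lambda_m)\leq D$. Since $\cL\phi_m=\lambda_m\phi_m$,
\[
E_g\phi_m=\big(g(\DD)-g(\lambda_m)I\big)S\phi_m=h_m(\DD)(\DD-\lambda_mI)S\phi_m=h_m(\DD)E\phi_m.
\]
This gives part 1, and summing over $m$ gives part 2. Part 3 follows from part 2, as $\sum_m\abs{c_m}\leq\sqrt M\norm{q}$. Parts 4 and 5 follow by inserting parts 2 and 3 in
\[
g(\cL)-Rg(\DD)S=(I-RS)g(\cL)-RE_g,
\]
where $\norm{R}\leq C$ and $\norm{g(\cL)}=\norm{g}_{\cL,M}$ on $PW(\lambda)$. \qed

\subsection{Proof of Theorem \ref{thm:net}}

Note that $r_l=Ar_{l-1}+B$. We show by induction that, in every channel,
\begin{equation}\label{eq:ind}
\big\|f^l_k\big\|\leq r_l,\qquad \big\|\tf^l_k-S_lf^l_k\big\|\leq l\gamma r_l\delta.
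\end{equation}
This is clear for $l=0$. For $l\geq1$, fix a channel $k'$ and abbreviate $S=S_{l-1}$, $\DD=\DD_{l-1}$, $a_k=a^l_{k'k}$ and $g_k=g^l_{k'k}$. Let $u$ and $\tilde u$ be the arguments of $\rho$ in \eqref{eq:cont} and \eqref{eq:disc}. Since $\rho(0)=0$, we have $\|f^l_{k'}\|\leq\norm{u}\leq Ar_{l-1}+B=r_l$. The biases cancel in
\[
\tilde u-Su=\sum_ka_k\Big(g_k(\DD)\big(\tf^{l-1}_k-Sf^{l-1}_k\big)+E_{g_k}f^{l-1}_k\Big),
\]
so the induction hypothesis, \eqref{eq:H1} and part 3 of Theorem \ref{thm:main} give
\[
\norm{\tilde u-Su}\leq\big((l-1)\gamma+D\sqrt M\big)Ar_{l-1}\delta\leq(l\gamma-2)r_l\delta.
\]
Now consider the four signals
\[
\tf^l_{k'}=Y^l\rho(\tilde u),\qquad Y^l\rho(Su),\qquad Y^lSf^l_{k'},\qquad S_lf^l_{k'}.
\]
The maps $Y^l$ and $\rho$ are $1$-Lipschitz. By the last estimate, \eqref{eq:H2} and \eqref{eq:H3}, the consecutive distances are thus at most $(l\gamma-2)r_l\delta$, $r_l\delta$ and $r_l\delta$. This proves \eqref{eq:ind}. Applying $R$ at $l=L$ and adding \eqref{eq:H4} gives \eqref{eq:net}. \qed

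\subsection{Proof of Theorem \ref{thm:rand}}

We first prove that the limits in $n$ hold in probability, and then choose $J$.

\paragraph{Part 2.}
By definition, $\DD_nv=\sum_m\nu_m\ip{v}{S_ne_m}S_ne_m$, with the sum over $\abs{\nu_m}\leq\overline\lambda_n$. Hence, for $f\in PW(\lambda)$ and $\overline\lambda_n\geq\lambda$,
\[
\DD_nS_nf-S_n\cL f=\sum_m\nu_m\,\xi_m\,S_ne_m,\qquad \xi_m=\ip{S_nf}{S_ne_m}-\ip{f}{e_m}.
\]
Here $\xi_m$ is the centered average of $N_n$ independent copies of $f\overline{e_m}/w$, so $\EE\abs{\xi_m}^2\leq\norm{f}_\infty^2/(w_{\min}N_n)$. Also $\EE\norm{S_ne_m}^2=1$. The Cauchy--Schwarz inequality, applied to each term, gives
\[
\EE\norm{\DD_nS_nf-S_n\cL f}\leq\frac{\norm{f}_\infty T_n}{\sqrt{w_{\min}N_n}}\longrightarrow0.
\]
Summing over an orthonormal basis of $PW(\lambda)$ bounds the operator norm.

\paragraph{Parts 1 and 3.}
For every set $\cK\subset C(\cM)$ that is compact in the supremum norm,
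\begin{equation}\label{eq:lln}
\sup_{u\in\cK}\big|\norm{S_nu}-\norm{u}\big|\longrightarrow0\quad\text{in probability}.
\end{equation}
For a single $u$ this is the law of large numbers for $\abs{u}^2/w$. The general case follows by taking a finite $\epsilon$-net, since $\norm{S_nu}\leq w_{\min}^{-1/2}\norm{u}_\infty$ and $\norm{u}\leq\norm{u}_\infty$.

Let $\Sigma$ be the unit sphere of $PW(\lambda)$, which is compact in $C(\cM)$. Taking $\cK=\Sigma$ gives part 1, because $R_n^\lambda S_n^\lambda-I$ is self-adjoint with quadratic form $\norm{S_nu}^2-\norm{u}^2$.

Next take $\cK=(I-P(\lambda'))\rho(\Sigma)$. It is compact, since $\rho$ and the finite sum $P(\lambda')=\sum\ip{\cdot}{e_m}e_m$ map $C(\cM)$ continuously to itself. By homogeneity and $\rho(S_nf)=S_n\rho(f)$, the supremum in part 3 equals $\sup_{\cK}\norm{S_nu}$. By \eqref{eq:lln}, it tends to $\sup_{\cK}\norm{u}$. This deterministic limit tends to $0$ as $\lambda'\to\infty$. Indeed, the contractions $I-P(\lambda')$ tend to $0$ pointwise in $L^2(\cM)$, and hence uniformly on the compact set $\rho(\Sigma)$.

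\paragraph{The set $J$.}
There are countably many distinct Paley-Wiener spaces. The limits in $n$ above thus say that $X_{i,n}\to0$ in probability, for countably many sequences of nonnegative random variables, $i=1,2,\ldots$. Put $Z_n=\sum_i2^{-i}\min\{1,X_{i,n}\}$ and $\epsilon_n=\EE Z_n$, so that $\epsilon_n\leq1$ and $\epsilon_n\to0$. Let
\[
J=\{n\ |\ Z_n\leq2\sqrt{\epsilon_n}/\delta\}.
\]
By Markov's inequality, $\Pr(n\notin J)\leq\delta\sqrt{\epsilon_n}/2<\delta$. Moreover, $\Pr(J\text{ is finite})\leq\liminf_n\Pr(n\notin J)=0$. Along $J$ we have $Z_n\to0$, so every $X_{i,n}$ tends to $0$. \qed

\section{Necessity of the changes to the ConvNet theorem}\label{app:ex}

In these examples $\cM$ is one point and $\cL=0$, so $M=1$. Each layer has one channel, with weight $1$. Unless stated otherwise, the graphs have one node, $\DD_l=0$, there are no biases, and $S_l$, $Y^l$, $R$ and $\rho$ are the identity.

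\begin{example}[The constant]\label{ex:sharp}
Take $f=1$, $g(x)=e^{iDx}$ and $\rho(z)=\overline z$, so that $r_L=1$ and $\gamma=D+2$. For each choice of sign, put $\tau_l=\pm(-1)^l\delta$ and
\[
\DD_l=\tau_l,\qquad S_l=e^{i\tau_l/2},\qquad Y^l=e^{2i\tau_l},\qquad R=e^{i\tau_L/2}.
\]
Both discretizations satisfy \eqref{eq:tacit}, and they are $\delta$-accurate since $\abs{e^{i\delta}-1}\leq\delta$. By induction, $\tf^l=e^{i(l\gamma+1/2)\tau_l}$. The interpolated outputs $e^{\pm i(L\gamma+1)\delta}$ are thus at distance $2\abs{\sin((L\gamma+1)\delta)}$, which is asymptotic to $2(L\gamma+1)\delta$ as $\delta\to0$.
\end{example}

\begin{example}[The assumptions]\label{ex:tacit}
Take $g(x)=e^{ix}$ and $0<\delta<1$. In each case below, both discretizations are $\delta$-accurate, pooling does not increase norms (as required in \cite{LHBBK}), and exactly one property in \eqref{eq:tacit} fails.
\begin{enumerate}
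\item Let $L=2$, $f=0$, $\rho(z)=z+1$ and $\DD_l=\pm\delta$. The outputs $1+e^{\pm i\delta}$ differ, although $r_L=0$.
\item Let $L=1$, $f=0$, $b=1$ and $S_0=S_1=R=\pm1$. The outputs are $\pm1$, however small $\delta$ is.
\item Let $L=1$ and $f=1$. Give $G^0$ two nodes, with $S_0z=(z,0)$, and let $Y^1(x,y)$ be $x$ if $y=0$ and $0$ otherwise. The Laplacians $\DD_0=0$ and $\DD_0=\left(\begin{smallmatrix}0&\delta\\ \delta&0\end{smallmatrix}\right)$ give the outputs $1$ and $0$, however small $\delta$ is.
\end{enumerate}
\end{example}

\end{document}
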